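\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{Error bounds of guaranteed accuracy for linear complementarity problems for $B$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two upper bounds are given for the error constant
$\kappa(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty$ of a linear
complementarity problem with a $B$-matrix $M=B^++C$. For every $B$-matrix of
order $n\ge3$, both are strictly smaller than the bounds of Garc\'{\i}a-Esnaola
and Pe\~na, of Li, Gan and Yang, and of Gao and Li. The first comes with an exact
formula for the supremum of $\kappa(M)$ over the rank-one part $C$. The second is
computable in polynomial time and never exceeds $(4n^{1/3}+11)\kappa(M)$, whereas
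those earlier bounds can overestimate $\kappa(M)$ by an arbitrarily large factor
already for $n=3$. We also show that computing $\kappa(M)$ for $B$-matrices is
NP-hard, and that the factor cannot be lowered to $2^{(\log n)^{1-\varepsilon}}$
under the Almost-Exponential Time Hypothesis.
\end{abstract}

\end{frontmatter}

\section{Introduction}

For $M=[m_{ij}]\in R^{n\times n}$ and $q\in R^n$, the linear complementarity
problem LCP$(M,q)$ asks for $x\in R^n$ with
\[ x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 . \]
Bimatrix games, contact problems and free boundary problems all lead to it; see
\cite{CPS}.

If $M$ is a $P$-matrix, that is, if its principal minors are positive, there is
exactly one solution $x^*$. Chen and Xiang \cite{CX} proved that in this case
\[ \|x-x^*\|_\infty\le\kappa(M)\,\|\min\{x,Mx+q\}\|_\infty \]
for all $x$, where the minimum is componentwise and
\[ \kappa(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty,\qquad D=\mathrm{diag}(d). \]
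To apply this inequality one needs a computable upper bound for $\kappa(M)$.

Let $N=\{1,\dots,n\}$ with $n\ge2$. Following Pe\~na \cite{Pe}, $M$ is a
$B$-matrix if the mean of each row is positive and larger than every off-diagonal
entry of that row. Such matrices are $P$-matrices. With $e=(1,\dots,1)^T$, write
\begin{equation}\label{split}
M=B^++C,\qquad C=r^+e^T,\qquad r_i^+=\max\{0,m_{ij}\mid j\ne i\},
\end{equation}
and $B^+=[b_{ij}]$. The first bound for this class is due to
Garc\'{\i}a-Esnaola and Pe\~na.

\begin{thm}[{\cite[Theorem 2.2]{GP}}]\label{thGP}
If $M$ is a $B$-matrix and $\beta=\min_i(b_{ii}-\sum_{j\ne i}|b_{ij}|)$, then
$\kappa(M)\le(n-1)/\min\{\beta,1\}$.
\end{thm}

This bound is asymptotically optimal for certain families \cite{GP2}, but it is
large whenever $\beta$ is small. Alternatives were found by Li and Li
\cite{LL,LL2}, and Li, Gan and Yang sharpened both of them.

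\begin{thm}[\cite{LGY}]\label{thLGY}
If $M$ is a $B$-matrix, then
\begin{equation}\label{LGY}
\kappa(M)\le\sum_{i=1}^n\frac{n-1}{\min\{\bar\beta_i,1\}}
\prod_{j=1}^{i-1}\frac{b_{jj}}{\bar\beta_j},
\end{equation}
where $\bar\beta_i=b_{ii}-l_i\sum_{j>i}|b_{ij}|$ and
$l_k=\max_{i\ge k}b_{ii}^{-1}\sum_{j\ge k,\,j\ne i}|b_{ij}|$.
\end{thm}

Gao and Li \cite{GL} later replaced the number $\bar\beta_i$ inside the minimum
by a number that is at least as large. Bounds for related classes of matrices
appear in \cite{CLWV,HLZ,LDL,OP}.

The proofs in \cite{GP,LGY,GL} have a common pattern. They use
\begin{equation}\label{pattern}
\kappa(M)\le(n-1)\kappa(B^+)
\end{equation}
and then estimate $\kappa(B^+)$ from above. The matrix $C$ is discarded, and
nothing limits the ratio of the result to $\kappa(M)$. The exact value can be
found by inspecting the $2^n$ vertices of the cube \cite{DG}. For general matrices,
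the analogous constant for absolute value equations is NP-hard to compute
\cite{ZH}.

In this paper we first determine how large $\kappa(M)$ can be when only $B^+$ is
known (Theorem \ref{thfirst}). We then construct, in polynomial time, a bound
$U(M)$ with
\[ \kappa(M)\le U(M)\le(4n^{1/3}+11)\,\kappa(M) \]
for every $B$-matrix (Theorem \ref{main}). We know of no earlier polynomial-time
bound for this class whose ratio to $\kappa(M)$ is bounded in terms of $n$ alone.
Both new bounds improve (\ref{pattern}) itself, and hence every bound derived
from it (Theorem \ref{thcomp}). Finally, Theorem \ref{thhard} limits the accuracy
that a polynomial-time bound can have.

\section{Main results}

We begin with notation. A $Z$-matrix is a real square matrix with nonpositive
off-diagonal entries. If its row sums are positive, then it and its principal
submatrices have nonnegative inverses \cite{BP}. We abbreviate $B=B^+$ and
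$r=r^+$, so that
\begin{equation}\label{form}
M=B+re^T,\qquad B\text{ a $Z$-matrix},\qquad Be>0,\qquad r\ge0 .
\end{equation}
Conversely, every matrix of the form (\ref{form}) is a $B$-matrix, because its
$i$th row mean exceeds $r_i$. All proofs of bounds below use only (\ref{form}).
Put $A_D=I-D+DA$ for any matrix $A$, and $x_+=\max\{x,0\}$. Taking $d=0$ shows
that $\kappa(M)\ge1$. We shall often use the maximum principle
\begin{equation}\label{mp}
g_j=\max_kg_k\ge0\quad\Longrightarrow\quad(Bg)_j\ge g_j(Be)_j\ge0 .
\end{equation}

The rank-one part acts on $x$ only through the number $e^Tx$. We treat this
number as a parameter $t$.

\begin{definition}
Let $t\in R$. A vector $x$ is a \emph{$t$-subsolution} if
$\min\{x,Bx+tr\}\le e$, a \emph{$t$-supersolution} if $\max\{x,Bx+tr\}\ge-e$, and
a \emph{$t$-solution} if it is both.
\end{definition}

Thus $x$ is a $t$-solution exactly when, for each $j$, the segment joining $x_j$
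and $(Bx+tr)_j$ meets $[-1,1]$. Equivalently,
\begin{equation}\label{sol}
\|B_Dx+tDr\|_\infty\le1\quad\text{for some }d\in[0,1]^n .
\end{equation}

Two lemmas are needed throughout. The first belongs to the classical
least-element theory of $Z$-matrices \cite{CV,CPS}.

\begin{lem}\label{least}
Let $J\subseteq N$ and $c\in R^n$.
\begin{enumerate}
\item[(a)] If $x_j\le w_j$ for $j\notin J$ and
$\min\{x_j,(Bx+c)_j\}\le1\le\min\{w_j,(Bw+c)_j\}$ for $j\in J$, then $x\le w$.
\item[(b)] Given the values $w_j$, $j\notin J$, there is exactly one vector $w$
with $\min\{w_j,(Bw+c)_j\}=1$ for all $j\in J$. It minimizes $e^Tw$ subject to
$w_j\ge1$ and $(Bw+c)_j\ge1$, $j\in J$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that $x-w$ has a positive maximum at $j$. Then $j\in J$ and
$x_j>w_j\ge1$. By (\ref{mp}) and $Be>0$, also $(Bx+c)_j>(Bw+c)_j\ge1$. This
contradicts the hypothesis.

(b) The linear program is bounded. It is feasible, since we may give all $w_j$,
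$j\in J$, the same large value. If both constraints of index $j$ were slack at a
minimizer, we could decrease $w_j$, which decreases no $(Bw)_k$ with $k\ne j$.
This proves existence, and (a) gives uniqueness.
\end{proof}

The second lemma combines Perron's method of sub- and supersolutions with the
Sherman--Morrison formula.

\begin{lem}\label{sand}
\begin{enumerate}
\item[(a)] There are $x\in R^n$ and $i\in N$ such that $x$ is an
$(e^Tx)$-solution and $x_i=\|x\|_\infty=\kappa(M)$.
\item[(b)] Let $x$ be a $t$-subsolution and $y$ a $t$-supersolution with
$x\le y$. If $e^Ty\le t$, or if $\min_jy_j<-\kappa(M)$, then $x\le\kappa(M)e$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose $d$ and $x$ with $\|M_Dx\|_\infty=1$ and $\|x\|_\infty=\kappa(M)$, and
change the sign of $x$ if necessary. Since $M_Dx=B_Dx+(e^Tx)Dr$, (\ref{sol})
holds.

(b) The $t$-subsolutions $w$ with $x\le w\le y$ form a nonempty compact set.
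Choose one that maximizes $e^Tw$. Suppose that $w_j<-1$ and $(Bw+tr)_j<-1$ for
some $j$. If $w_j=y_j$, then $(By)_j\le(Bw)_j$, which is impossible because $y$
is a $t$-supersolution. So $w_j<y_j$. A small increase of $w_j$ keeps $w_j\le1$
and increases no $(Bw)_k$ with $k\ne j$, contrary to maximality. Hence $w$ is a
$t$-solution.

Choose $d$ such that $b=B_Dw+tDr$ has $\|b\|_\infty\le1$, and let
$g=B_D^{-1}Dr\ge0$. Then $M_Dw=b+(e^Tw-t)Dr$ and $M_Dg=(1+e^Tg)Dr$. Therefore
\[ w=M_D^{-1}b+\frac{e^Tw-t}{1+e^Tg}\,g . \]
If $e^Tw>t$, then $e^Ty>t$ and $y\ge w\ge-\kappa(M)e$, which the hypothesis
excludes. So $e^Tw\le t$, and $x\le w\le\kappa(M)e$.
\end{proof}

Let $z$ be the solution of $\min\{z,Bz\}=e$, and let $u=B^{-1}r\ge0$. For
$i\in N$ put
\begin{gather}
\xi_i=\min\{-w_i:\ e^Tw\le0,\ \ w_j\ge1\text{ and }(Bw)_j\ge1\text{ for }j\ne i\},
\label{xi}\\
\zeta_i=\frac{z_i+u_i\sum_{j\ne i}z_j}{1+u_i}.\nonumber
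\end{gather}
Replacing the entry $z_i$ of $z$ by $-\sum_{j\ne i}z_j$ gives a feasible point of
the linear program (\ref{xi}). From this and Lemma \ref{least}(a),
\begin{equation}\label{crude}
n-1\le\xi_i\le\sum_{j\ne i}z_j,\qquad e\le z\le\frac{e}{\min\{\beta,1\}} .
\end{equation}
Our first bound is the following.

\begin{thm}\label{thfirst}
Let $M=B+re^T$ be a $B$-matrix, split as in (\ref{split}), and let
\[ \Psi(M)=\max_{i\in N}\max\{z_i,\min\{\xi_i,\zeta_i\}\},\qquad
\Phi(B)=\max_{i\in N}\max\{z_i,\xi_i\}. \]
Then
\[ \kappa(M)\le\Psi(M)\le\Phi(B)=\sup_{s\in R^n,\ s\ge0}\kappa(B+se^T). \]
\end{thm}

\begin{proof}
Take $x$ and $i$ from Lemma \ref{sand}(a), and let $t=e^Tx$. If $t\ge0$, then
$\min\{x,Bx\}\le e$, so $x_i\le z_i$ by Lemma \ref{least}(a).

Let $t<0$. Then $\min\{-x,-Bx\}\le e$. Let $w$ be optimal in (\ref{xi}). If
$x_i>\xi_i$, then Lemma \ref{least}(a) with $J=N\setminus\{i\}$ gives $-x\le w$,
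so $-t\le e^Tw\le0$, a contradiction. Hence $x_i\le\xi_i$. The same lemma with
$J=N$ gives $-x\le z$. It also gives $x\le z-tu$, because $z-tu\ge e$ and
$B(z-tu)+tr=Bz\ge e$. Thus
\[ x_i\le z_i-tu_i,\qquad x_i=t-\sum_{j\ne i}x_j\le t+\sum_{j\ne i}z_j . \]
Adding $u_i$ times the second inequality to the first yields $x_i\le\zeta_i$.
This proves $\kappa(M)\le\Psi(M)\le\Phi(B)$. The argument applies to every
$s\ge0$ in place of $r$, so the supremum is at most $\Phi(B)$.

Conversely, $B_Dz=e$ for some $d\in\{0,1\}^n$, and so
\begin{equation}\label{zB}
\|z\|_\infty\le\kappa(B).
\end{equation}
Now fix $i$ and $0<\xi<\xi_i$. By Lemma \ref{least}(b) there is $w$ with
$w_i=-\xi$ and $\min\{w_j,(Bw)_j\}=1$ for $j\ne i$. The minimality of $\xi_i$
forces $e^Tw>0$. Put $x=-w$ and $t=e^Tx<0$. Let $s_j=0$ for $j\ne i$, and take
$s_i\ge0$ so large that $(Bx)_i+ts_i\le1$. We have $x_i>0$, and
$\max\{x_j,(Bx+ts)_j\}=-1$ for $j\ne i$. So $x$ is a $t$-solution for the matrix
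$B+se^T$. Lemma \ref{sand}(b) with $y=x$ gives $\xi\le\kappa(B+se^T)$. Letting
$\xi\to\xi_i$ completes the proof.
\end{proof}

Suppose that every row of $M$ has a nonnegative off-diagonal entry. Then every
row of $B$ has a zero off-diagonal entry, and all matrices $B+se^T$ with $s\ge0$
have the same part $B^+=B$. For such $M$, therefore, $\Phi(B^+)$ is \emph{the
smallest possible bound that depends only on $B^+$}.

One can also avoid linear programming. By Lemma \ref{least}(a),
$z\le B^{-1}\max\{e,Be\}$. Substituting this vector for $z$ in
$\max_i\max\{z_i,\zeta_i\}$ gives a bound that costs two linear systems, in the
spirit of the $H$-matrix bound of \cite{CX}.

\medskip
Even $\Psi(M)$ can be far above $\kappa(M)$; see Example \ref{ex2}. To obtain a
guaranteed ratio, we construct tests which, for a given $h>0$, prove either that
$\kappa(M)$ is at most about $ah$ or that it is at least about $h$. Here and below
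\[ a=\lceil3n^{1/3}\rceil+5\ge9,\qquad\lambda=\frac{11}{10},\qquad
t_0=\frac1{22(1+\|r\|_\infty)}, \]
\[ T=\{\pm t_0\lambda^m:\ m=0,1,2,\dots,\ \ t_0\lambda^m\le n\Psi(M)\}. \]

Fix $h>0$ and $t\in T$. For a nonempty set $S\subseteq N$, define $y^S$ by
\[ y^S_j=h\quad(j\in S),\qquad\max\{y^S_j,(By^S+tr)_j\}=-1\quad(j\notin S). \]
Apply Lemma \ref{least} to the negatives of the vectors, with $c=-tr$. It shows
that $y^S$ exists, is found by one linear program, and has the property
\begin{equation}\label{comp}
\left.\begin{array}{ll}
v_j\ge h&(j\in S)\\
\max\{v_j,(Bv+tr)_j\}\ge-1&(j\notin S)
\end{array}\right\}\quad\Longrightarrow\quad v\ge y^S .
\end{equation}
Clearly $y^S$ is a $t$-supersolution. We call $S$ \emph{blocked} if
\[ y^S\ge-he\quad\text{and}\quad e^Ty^S>t . \]

For $\eta\ge0$, let $\Pi_S\eta$ be the vector that agrees with $\eta$ on $S$ and
satisfies $(B\Pi_S\eta)_j=0$ for $j\notin S$. On $J=N\setminus S$ it equals
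$-B_{JJ}^{-1}B_{JS}\eta_S$. The matrix $-B_{JJ}^{-1}B_{JS}$ is nonnegative, and
its row sums are at most $1$ because $Be>0$. Hence
\begin{equation}\label{harm}
0\le\Pi_S\eta\le\Bigl(\max_{j\in S}\eta_j\Bigr)e .
\end{equation}

The unknown $\eta_j$ in the following test measures how far the $j$th entry of a
$t$-solution lies below its largest entry, in units of $ah$ and capped at $1$.

\medskip\noindent
\textbf{Test $(h,t,i,k)$}, where $t\in T$, $i\in N$ and $k\in N\cup\{0\}$. Start
with the polytope $\mathcal P$ of all $\eta\in[0,1]^n$ such that
\begin{equation}\label{base}
\eta_i=0,\qquad ah\,(B(e-\eta))_j+r_j(t-t_+\eta_j)\le1\quad(j\in N).
\end{equation}
\begin{enumerate}
\item If $\mathcal P$ is empty, \emph{reject}. Otherwise let $\eta$ be its point
of least Euclidean norm, and let $S=\{j:\eta_j<2/a\}$, so that $i\in S$.
\item If $S$ is not blocked, \emph{accept}.
\item If $S$ is blocked and $k\in N$, add to $\mathcal P$ the linear constraint
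\begin{equation}\label{cutk}
(\Pi_S\eta)_k\ge1/3 .
\end{equation}
If $S$ is blocked and $k=0$, add the two linear constraints
\begin{equation}\label{cut0}
\sum_{j\in S}\eta_j\ge1-\frac1a,\qquad
3e^T\Pi_S\eta\ge(a-1)\sum_{j\in S}(1-\eta_j).
\end{equation}
Return to Step 1.
\end{enumerate}

This is an instance of the round-or-cut method of combinatorial optimization
\cite{CFLP}. Measuring progress by the least norm is a standard device of
projection methods. The next three lemmas analyse the test.

\begin{lem}\label{stop}
Each test stops after computing at most $na^2+1$ points.
\end{lem}

\begin{proof}
Let $\eta,\eta'$ be consecutive points, let $S$ be the set formed from $\eta$,
and put $\omega=\max_{j\in S}\eta'_j$. We claim that $\omega\ge3/a$. For
$k\in N$, (\ref{harm}) and (\ref{cutk}) give $\omega\ge1/3\ge3/a$. For $k=0$,
suppose that $\omega<3/a$. The first constraint in (\ref{cut0}) gives
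$|S|>(a-1)/3$. The second, with (\ref{harm}), gives
\[ \frac{9n}{a}>(a-1)\,|S|\Bigl(1-\frac3a\Bigr). \]
Together they imply $27n>(a-1)^2(a-3)$, which is false because $a-3>3n^{1/3}$.

It follows that $\|\eta'-\eta\|_2>1/a$. Since $\eta$ has least norm in a convex
set containing $\eta'$,
\[ \|\eta'\|_2^2\ge\|\eta\|_2^2+\|\eta'-\eta\|_2^2>\|\eta\|_2^2+a^{-2}. \]
All squared norms lie in $[0,n]$, which proves the lemma.
\end{proof}

\begin{lem}\label{accept}
If a test $(h,t,i,k)$ accepts, then $ah\le(a+2)\kappa(M)$.
\end{lem}

\begin{proof}
Let $\eta$ and $S$ be the last point and set. Put $\mu=1-1/a$ if $t>0$, and
$\mu=1$ if $t<0$. Define
\[ \gamma=\max\{0,-h-\min_jy_j^S\},\qquad x=\mu he-ah\eta,\qquad
y=\mu(y^S+\gamma e). \]
Since $Be>0$ and $0<\mu\le1$, $y$ is a $\mu t$-supersolution. On $S$ we have
$x_j\le\mu h\le y_j$. Outside $S$ we have $x_j\le\mu h-2h\le-\mu h\le y_j$. So
$x\le y$.

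If $x_j>1$, then $\eta_j<1/a$, and hence $t-t_+\eta_j\ge\mu t$. As
$x=ah(e-\eta)-(a-\mu)he$, (\ref{base}) gives
\[ (Bx+\mu tr)_j\le ah\,(B(e-\eta))_j+r_j(t-t_+\eta_j)\le1 . \]
Thus $x$ is a $\mu t$-subsolution.

Suppose that $\mu h>\kappa(M)$. If $\gamma>0$, then
$\min_jy_j=-\mu h<-\kappa(M)$. If $\gamma=0$, then $y^S\ge-he$, and since $S$ is
not blocked, $e^Ty\le\mu t$. In both cases Lemma \ref{sand}(b) gives
$\mu h=x_i\le\kappa(M)$, a contradiction. Hence $\mu h\le\kappa(M)$, and
$ah\le a^2\kappa(M)/(a-1)\le(a+2)\kappa(M)$.
\end{proof}

\begin{lem}\label{reject}
If all tests with a given $h$ reject, then $\kappa(M)<\lambda(ah+1)$.
\end{lem}

\begin{proof}
Assume that $\kappa(M)\ge\lambda(ah+1)$. We find a test and a point that remains
in its polytope throughout.

\emph{Choice of $t$ and $i$.} Take $x^0$ and $i$ from Lemma \ref{sand}(a), and
let $\tau=e^Tx^0$. Then $|\tau|\le n\Psi(M)$. If $|\tau|\ge t_0$, choose $t\in T$
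with $1/\lambda<t/\tau\le1$, and put $x=(t/\tau)x^0$. If $|\tau|<t_0$, put
$t=t_0$ and $x=x^0/\lambda$. In the latter case, the vector $d$ that satisfies
(\ref{sol}) for $x^0$ gives
\[ \|B_Dx+tDr\|_\infty\le1/\lambda+2t_0\|r\|_\infty\le1 . \]
So in both cases $x$ is a $t$-solution with
\[ e^Tx\le t,\qquad x_i=\max_jx_j\ge ah+1 . \]

\emph{The point.} Let
\[ \alpha=x_i-ah\ge1,\qquad p=(x-\alpha e)_+,\qquad\eta=e-p/(ah). \]
Then $\eta\in[0,1]^n$ and $\eta_i=0$. If $p_j=0$, both terms on the left of the
inequality in (\ref{base}) are nonpositive. If $p_j>0$, then $x_j>1$, and $x-p$
attains its maximum $\alpha$ at $j$. By (\ref{mp}),
$(Bp)_j\le(Bx)_j\le1-tr_j$. Hence $\eta$ satisfies (\ref{base}).

\emph{Choice of $k$.} If $x\ge-2he$, let $k=0$ and $\gamma=0$. Otherwise let
$x_k$ be a smallest entry of $x$, and let $\gamma=-2h-x_k>0$. In both cases
$x+\gamma e\ge-2he$.

\emph{The added constraints.} Let $S$ be any blocked set, and put
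\[ v=x+\gamma e+3h\,\Pi_S\eta . \]
For $j\in S$ we have
\begin{equation}\label{onS}
v_j\ge h+(a-1)h(1-\eta_j).
\end{equation}
Indeed, if $\eta_j=1$, then $v_j\ge-2h+3h$. If $\eta_j<1$, then $x_j\ge p_j$, so
$v_j\ge ah(1-\eta_j)+3h\eta_j$. For $j\notin S$ we have $v_j\ge x_j$ and
$(Bv)_j\ge(Bx)_j$. Since $x$ is a $t$-supersolution, (\ref{comp}) gives
$v\ge y^S$.

If $k\in N$, then $-h\le y^S_k\le v_k=-2h+3h(\Pi_S\eta)_k$, which is
(\ref{cutk}).

If $k=0$, then $v\ge y^S$ and (\ref{onS}) give
\[ t+3h\,e^T\Pi_S\eta\ge e^Tv\ge e^Ty^S+(a-1)h\sum_{j\in S}(1-\eta_j). \]
As $e^Ty^S>t$, the second constraint in (\ref{cut0}) holds. Moreover, $x_j<h$ for
some $j\in S$, since otherwise (\ref{comp}) would give $e^Tx\ge e^Ty^S>t$. For
this $j$ we have $p_j<h$, so $\eta_j>1-1/a$. The first constraint in
(\ref{cut0}) holds as well.

The test $(h,t,i,k)$ therefore cannot reject.
\end{proof}

We can now state the main theorem.

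\begin{thm}\label{main}
Let $M\in R^{n\times n}$ be a $B$-matrix. Let $m^*$ be the least integer $m\ge1$
for which all tests with $h=(\lambda^m-1)/a$ reject, and put
\[ U(M)=\min\{\Psi(M),\lambda^{m^*+1}\}. \]
Then
\[ \kappa(M)\le U(M)\le(4n^{1/3}+11)\,\kappa(M). \]
For rational $M$, the number $U(M)$ is computable in time polynomial in the
length of the input.
\end{thm}

\begin{proof}
By Lemmas \ref{stop} and \ref{accept}, $m^*$ exists. Lemma \ref{reject} gives
$\kappa(M)<\lambda^{m^*+1}$, and with Theorem \ref{thfirst} this proves the first
inequality.

We have $\lambda^{m^*-1}-1\le(a+2)\kappa(M)$. This is trivial if $m^*=1$, and
follows from Lemma \ref{accept} otherwise. Since $\kappa(M)\ge1$ and
$a\le3n^{1/3}+6$,
\[ U(M)\le\lambda^2(a+3)\kappa(M)\le1.21\,(3n^{1/3}+9)\kappa(M)
\le(4n^{1/3}+11)\kappa(M). \]

By (\ref{crude}), $\kappa(M)\le\Psi(M)\le(n-1)/\min\{\beta,1\}$. So $m^*$, $|T|$
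and the lengths of all $h$ and $t$ that occur are polynomial in the length of the
input. Computing $\Psi(M)$ takes $n+1$ linear programs and one linear system. For
each $h$ there are $n(n+1)|T|$ tests, each with $O(n^{5/3})$ rounds. A round
requires a convex quadratic program, the linear program for $y^S$, and the matrix
$\Pi_S$. The coefficients in (\ref{cutk}) and (\ref{cut0}) depend only on $B$,
$S$, $k$ and $a$, so their lengths stay polynomially bounded. Linear and convex
quadratic programs can be solved exactly in polynomial time \cite{KTK}.
\end{proof}

The new bounds compare with the earlier ones as follows.

\begin{thm}\label{thcomp}
Let $M\in R^{n\times n}$ be a $B$-matrix, and let $L$ be any of the bounds in
Theorem \ref{thGP}, Theorem \ref{thLGY} and \cite{LL,LL2,GL} for $B$-matrices.
Then
\[ U(M)\le\Psi(M)\le\Phi(B^+)\le\sum_{j=1}^nz_j-\min_jz_j
\le(n-1)\kappa(B^+)\le L . \]
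If $n\ge3$, then $\Psi(M)<(n-1)\kappa(B^+)$.
\end{thm}

\begin{proof}
The first four inequalities follow from the definitions, (\ref{crude}) and
(\ref{zB}). The proofs in \cite{GP,LGY,GL} establish
$\|(I-D+DB^+)^{-1}\|_\infty\le L/(n-1)$ for all $d$, which is the last
inequality. The bounds of \cite{LL,LL2} are at least (\ref{LGY}), as shown in
\cite{LGY}. Finally, for $n\ge3$ we have $z_i<(n-1)\|z\|_\infty$ and
\[ \zeta_i\le\frac{1+(n-1)u_i}{1+u_i}\,\|z\|_\infty<(n-1)\|z\|_\infty . \]
The strict inequality now follows from (\ref{zB}).
\end{proof}

We next show that some loss in Theorem \ref{main} is to be expected. The
Almost-Exponential Time Hypothesis (Almost-ETH) states that for no $\gamma>0$ can
3SAT with $m$ variables be decided in time $O(2^{m^{1-\gamma}})$. We use the
following result of Manurangsi \cite[Theorem 1]{Ma}. Assume Almost-ETH and let
$0<\varepsilon<1$. Then no polynomial-time algorithm, given a graph on $\nu_0$
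vertices and an integer $k$, distinguishes graphs with a $k$-clique from graphs
in which every $k$ vertices span at most
$2^{-(\log\nu_0)^{1-\varepsilon}}\binom k2$ edges.

\begin{thm}\label{thhard}
\begin{enumerate}
\item[(a)] Computing $\kappa(M)$ for rational $B$-matrices is NP-hard.
\item[(b)] Assume Almost-ETH and let $0<\varepsilon<1$. No polynomial-time
algorithm returns, for every rational $B$-matrix $M$, a number between
$\kappa(M)$ and $2^{(\log n)^{1-\varepsilon}}\kappa(M)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $G$ be a graph with $\nu_0$ vertices and at least one edge, and let
$3\le k\le\nu_0$. Write $m(K)$ for the number of edges inside a vertex set $K$,
and put
\[ \Lambda=\frac{k^2(k-1)}4,\qquad
\phi=\min_{K:\ m(K)>0}\Bigl(1+|K|+\frac{\Lambda}{m(K)}\Bigr). \]
Then $\phi\le3+\Lambda\le k^3$. We construct a $B$-matrix whose error constant is
almost proportional to $1/\phi$.

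\emph{The matrix.} Add isolated vertices until the vertex set $V$ has
$\nu=\max\{\nu_0,25k^5\}$ elements. This does not change $\phi$. Let $F$ consist
of $\nu^2$ copies of each edge. Index the coordinates by $\{0\}\cup V\cup F$, so
that $n=1+\nu+|F|$. With $\theta=(\nu+1)/(\nu+2)$ and $\rho=\Lambda\nu$, define
$A$ by
\begin{align*}
(Ax)_0&=(\nu+1)x_0-\theta^{-1}\textstyle\sum_{v\in V}x_v+\rho\,e^Tx,\\
(Ax)_v&=x_v-\theta x_0&&(v\in V),\\
(Ax)_f&=x_f-\tfrac13\textstyle\sum_{v\in f}x_v+e^Tx&&(f\in F).
\end{align*}
Omitting the terms with $e^Tx$ leaves a $Z$-matrix with row sums $1/(\nu+1)$,
$1/(\nu+2)$ and $1/3$. So $A$ is a $B$-matrix, and $\kappa(A)\le n(\nu+2)$ by
Theorem \ref{thfirst} and (\ref{crude}). Let $M$ be the $B$-matrix obtained by
dividing row $0$ of $A$ by $W=n\nu(\nu+2)$.

The maximum defining $\kappa(M)$ is attained at some $d\in\{0,1\}^n$ \cite{DG}.
Indeed, as a function of one $d_j$, the norm is a convex function divided by a
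positive affine one. If $d_0=0$, then $M_D=A_D$. If $d_0=1$, then $M_D^{-1}$ is
$A_D^{-1}$ with column $0$ multiplied by $W$. Let $\Gamma$ be the largest
$\infty$-norm of column $0$ of $A_D^{-1}$ over $d\in\{0,1\}^n$ with $d_0=1$. Then
\begin{equation}\label{Gamma}
\Gamma\le\kappa(M)/W\le\Gamma+1/\nu .
\end{equation}

\emph{Estimating $\Gamma$.} Fix such a $d$, and let $x$ be this column. Put
$K=\{v\in V:d_v=0\}$, $J=\{f\in F:d_f=1\}$ and $c_f=\theta|f\setminus K|/3$.
Define $Q>0$ and $\psi$ by
\begin{equation}\label{Q}
(1+|J|)Q=1+\theta(\nu-|K|)+\sum_{f\in J}c_f,\qquad\psi=1+|K|+\rho Q .
\end{equation}
Substitution shows that $e^Tx=Qx_0$ and
\[ x_0=1/\psi,\qquad x_v=\theta x_0\ \ (v\notin K),\qquad
x_f=(c_f-Q)x_0\ \ (f\in J), \]
the other entries being zero. Since $Q/\psi\le1/\rho\le1/\phi$, we get
$1/\psi\le\|x\|_\infty\le\max\{1/\psi,1/\phi\}$.

Let $K$ attain $\phi$, and let $J$ consist of all copies of the edges inside $K$.
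Then $Q\le1/(\nu m(K))$, so $\psi\le\phi$. Hence $\Gamma\ge1/\phi$.

Conversely, consider any $K$ and $J$ with $\psi\le\phi$. Then $|K|\le k^3$ and
$Q\le(3+\Lambda)/\rho\le2/\nu<\theta/3$. Each $f\in J$ not contained in $K$ thus
has $c_f>Q$. Cancelling these terms in (\ref{Q}) gives
\[ (1+\nu^2m(K))\,Q\ge1+\theta(\nu-|K|)\ge\nu-k^3 . \]
As $Q\le2/\nu$, this forces $m(K)\ge1$, and then
\[ \rho Q\ge\frac{\Lambda}{m(K)}\cdot\frac{\nu(\nu-k^3)}{1+\nu^2}
\ge\frac{\Lambda}{m(K)}\Bigl(1-\frac{2k^3}{\nu}\Bigr). \]
So $\psi\ge(1-2k^3/\nu)\phi$ for all $K$ and $J$, and therefore
$\phi\Gamma\le1+4k^3/\nu$. With (\ref{Gamma}) and $\nu\ge25k^5$, we obtain
\begin{equation}\label{red}
\frac W\phi\le\kappa(M)\le\Bigl(1+\frac1{5k^2}\Bigr)\frac W\phi .
\end{equation}

(a) For $j\ge2$ let $g(j)=j+\Lambda/\binom j2$. Then $g(k)=3k/2$. The difference
\[ g(j+1)-g(j)=1-\frac{k^2(k-1)}{(j-1)j(j+1)} \]
increases with $j$. It equals $-2/(k-2)$ at $j=k-1$ and $1/(k+1)$ at $j=k$. Hence
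$g(j)\ge g(k)+1/(k+1)$ for $j\ne k$. If $|K|=k$ and $0<m(K)<\binom k2$, then
$\Lambda/m(K)\ge k/2+1/(k-1)$.

Thus $\phi=1+3k/2$ if $G$ has a $k$-clique. Otherwise
\[ \phi\ge1+\frac{3k}2+\frac1{k+1}\ge
\Bigl(1+\frac{3k}2\Bigr)\Bigl(1+\frac1{4k^2}\Bigr). \]
By (\ref{red}), $G$ has a $k$-clique if and only if $\kappa(M)\ge W/(1+3k/2)$.
The construction takes polynomial time, which proves (a).

(b) If $G$ has a $k$-clique, then $\kappa(M)\ge W/(2k)$. Suppose instead that
every $k$ vertices span at most $\omega^{-3}\binom k2$ edges, where $\omega\ge1$.
The same bound holds for smaller sets, and averaging gives
$m(K)\le\omega^{-3}\binom{|K|}2$ for larger ones. So $|K|\le\omega k$ implies
$m(K)\le k^2/(2\omega)$, and then $\Lambda/m(K)\ge\omega k/3$. Hence
$\phi\ge\omega k/3$, and (\ref{red}) gives $\kappa(M)\le6W/(\omega k)$.

A bound with ratio less than $\omega/12$ therefore separates the two cases. Take
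$\omega^3=2^{(\log\nu_0)^{1-\varepsilon/2}}$. Since $n$ is polynomial in $\nu_0$,
we have $2^{(\log n)^{1-\varepsilon}}<\omega/12$ for large $\nu_0$. The result of
\cite{Ma}, with $\varepsilon/2$ in place of $\varepsilon$, now gives (b).
\end{proof}

\begin{example}
The matrices
\[ M_k=\begin{bmatrix}
1.5&0.5&0.4&0.5\\-0.1&1.7&0.7&0.6\\0.8&-0.1\frac k{k+1}&1.8&0.7\\0&0.7&0.8&1.8
\end{bmatrix},\qquad k\ge1, \]
serve as the test family in \cite{LL,LGY,GL}. With $c=0.8+0.1k/(k+1)<0.9$,
\[ B_k^+=\begin{bmatrix}
1&0&-0.1&0\\-0.8&1&0&-0.1\\0&-c&1&-0.1\\-0.8&-0.1&0&1
\end{bmatrix}. \]
Theorem \ref{thGP} gives $30(k+1)$. For $k=1$, Theorem \ref{thLGY} and the bound
of Gao and Li give about $14.38$ and $13.99$, as evaluated in \cite{GL}. For all
$k$, both are at least $n(n-1)=12$.

Lemma \ref{least}(a) gives $z\le(1.4,2.4,3.4,2.4)^T$. The vectors
\[ (-4,1,2,1),\quad(1.1,-4,1,1.9),\quad(1,2,-5,2),\quad(1.2,1.5,2,-5) \]
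are feasible in (\ref{xi}) for $i=1,2,3,4$ respectively. For $i=3$, adding the
constraints of rows $2$ and $4$ gives $0.9(w_2+w_4)\ge2+1.6w_1\ge3.6$, so
$\xi_3=5$. Hence
\[ \kappa(M_k)\le U(M_k)\le\Phi(B_k^+)=5\qquad\text{for all }k\ge1, \]
and no bound that depends only on $B_k^+$ can be smaller than $5$.
\end{example}

\begin{example}\label{ex2}
Fix $n\ge3$, let $P$ be the cyclic shift matrix, and consider
\[ M_\delta=(1+\delta)I-P+ee^T,\qquad0<\delta\le1 . \]
This is a $B$-matrix with $B^+=(1+\delta)I-P$ and $z=e/\delta$. So
$\Psi(M_\delta)$, and every bound that depends only on $B^+$, is at least
$1/\delta$. On the other hand, for $x\ne0$ and $0\le\delta\le1$,
\[ x^TM_\delta x\ge\tfrac12\|x-Px\|_2^2+(e^Tx)^2>0 . \]
Thus $M_\delta$ is a $P$-matrix even for $\delta=0$, and $I-D+DM_\delta$ is
nonsingular on the compact set of all $(\delta,d)\in[0,1]^{n+1}$. Hence
$\kappa(M_\delta)$ stays bounded as $\delta\to0$. By Theorem \ref{main}, so does
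$U(M_\delta)$, while the bounds of \cite{GP,LL,LL2,LGY,GL} tend to infinity.
\end{example}

\section{Conclusions}

For a $B$-matrix $M=B^++C$, we found the exact supremum of the Chen--Xiang
constant $\kappa(M)$ over the rank-one part, and a polynomial-time upper bound
within the factor $4n^{1/3}+11$ of $\kappa(M)$. For $n\ge3$, the bounds $\Psi(M)$
and $U(M)$ are strictly smaller than those of \cite{GP,LL,LL2,LGY,GL}. The bound
$U(M)$ is much more expensive than these closed formulas, and we have not tried
to optimize its running time. Under Almost-ETH no constant or polylogarithmic
factor is attainable in polynomial time. Whether the exponent $1/3$ can be
lowered remains open.

\end{document}
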